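# Thaw: A Classical Simulator for Qafny Programs with Small Visible Loci

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inside a quantum conditional, the Qafny verifier moves the guard's qubits to a frozen stack and reasons about the remaining, visible qubits. The visible state can be nearly unentangled for every stack while the global state is highly entangled. We ask how powerful such programs are. A program has *width* at most $k$ if, at every program point and for every stack, its visible state is exactly a product over loci of at most $k$ qubits. We present Thaw, a deterministic simulator for these programs. For $N$ qubits and $T$ queries, it computes the final state from $(NT)^{O(k\log T)}$ classical queries, however deeply the conditionals are nested. If the loci are declared in advance and the operations are efficiently computable, it needs only quasi-polynomially many arithmetic operations at polylogarithmic width. For declared loci and fixed $T$ and $k\ge2$, the optimal query cost is $\Theta(N^{\lfloor\log_2T\rfloor+1})$. Short arrays cannot replace small loci: we give an exact exponential query speedup whose visible states are all stabilizer states with at most four basis-kets per locus.

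## 1 Introduction

Quantum programs are easiest to understand when their states have short descriptions, and short descriptions often rule out a speedup. Circuits can be simulated classically in polynomial time if their states split into bounded blocks [12], have bounded Schmidt rank [17], or evolve within the stabilizer formalism [7]. Each of these results describes the global state.

The Qafny verifier of Li et al. [13] suggests a weaker requirement. It groups qubits into *loci* and stores an array of basis-kets for each locus. On entering a conditional, it pushes the guard's qubits onto a *frozen stack*, which the body cannot access. In their controlled-GHZ example, Li et al. use this device to treat the input of a body as a plain basis state. Suppose that this local view is simple throughout a program, for each of the exponentially many stacks. Can the program still outperform a classical computer?

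We answer this question with Thaw, a simulator that inspects few stacks. The difficulty is nesting. Rebuilding the state after a conditional takes several classical runs of its body, so the direct method is exponential in the nesting depth. Thaw instead proposes a small space of possible results and removes the wrong ones. Each removal follows a single stack and fully simulates only subprograms of at most half the size.

We make four contributions. Logarithms are in base 2.

- We simulate programs of width $k$ exactly with $(NT)^{O(k\log T)}$ classical queries, without knowing their loci (Theorem 5).
- For declared loci and efficiently computable operations, we simulate $S$ statements with $N^{O(\log S)}2^{O(k\log^2S)}$ arithmetic operations (Theorem 7).
- For declared loci and fixed $T$ and $k\ge2$, we show that the optimal query cost is $\Theta(N^{\lfloor\log T\rfloor+1})$. Recursive Fourier sampling attains it at width two (Theorem 8 and Corollary 9).
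- We give a program with $2n+1$ queries whose visible states are stabilizer states of bond dimension at most four, and whose task needs $2^{\Omega(n)}$ classical queries (Theorem 10).

Thus the three classical criteria behave differently in the local view. Bounded blocks still exclude an exponential query speedup, while bounded Schmidt rank and stabilizer structure do not, even together.

## 2 Background

***Qafny Programs.*** We unroll loops, start from a known basis state, and measure only at the end. The statements are

$$e::=\mathtt{skip}\mid\kappa\leftarrow\mathtt H\mid\kappa\leftarrow\mathtt{QFT}^{\pm1}\mid\kappa\leftarrow\mu\mid y\leftarrow y\oplus f(x)\mid e;e\mid\mathtt{if}\,(b)\,e .$$

Here $\kappa$, $x$ and $y$ are lists of qubits, with $x$ and $y$ disjoint. The operation $\mu$ is a known reversible map with phases, $|c\rangle\mapsto\alpha(c)|\pi(c)\rangle$. A guard $b$ is a known Boolean function of its qubits. In the form $b_0\,@\,w$, it first adds $b_0$ to the qubit $w$ and then tests $w$. A body may not mention any qubit of its guard.

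***Queries.*** The function $f$ maps bitstrings to bitstrings and is unknown. It occurs only in the *query statements* $y\leftarrow y\oplus f(x)$. A classical query returns one value of $f$. When we count queries, all other computation is free. We write $N$, $S$ and $T$ for the numbers of qubits, statements and query statements.

***Slices.*** A *slice* of a vector is obtained by fixing some qubits to basis values and deleting them. For a given qubit $q$, we write $\psi=|0\rangle\psi^0+|1\rangle\psi^1$. For a subspace $X$, we write $X^b=\{\psi^b:\psi\in X\}$.

## 3 Thaw Design Principles: Width, Stacks, and Refutation

### 3.1 Visible Values and Width

At a program point, the *frozen* qubits are those of the enclosing guards, and a *stack* assigns a bit to each of them. The *visible value* for a stack is the sum of the basis-kets that reach the point with that stack, with the frozen qubits deleted.

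**Definition 1 (Width).** A program has *width at most $k$* on $f$ if every visible value is a tensor product of vectors on loci of at most $k$ qubits. The zero vector qualifies. The partition into loci may depend on the point, the stack and $f$. The loci are *declared* if one valid partition is supplied for each program point.

Width concerns the values themselves, whereas Qafny's type system may merge more qubits than necessary. Slices of a product are products, so a program whose global state always has blocks of size at most $k$ has width at most $k$.

The following idiom shows how much more the definition allows. It uses a zero register $x'$ and a zero flag $w$, and its body $e$ may read $x$ but not change it.

```
hold(x){e}  :=  x' ← x' ⊕ x;  if ((x' < 2^|x|) @ w) e;  w ← w ⊕ 1;  x' ← x' ⊕ x
```

The guard is always true and freezes the copy $x'$. Hence $e$ sees $x$ as a basis state, whatever its global entanglement. Making the copy creates two-qubit loci. Width two is the first interesting case, since programs of width one can be simulated with $(N+1)T$ queries (Appendix A).

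The stack order is essential. If frozen qubits could be released in any order, every circuit of two-qubit gates would have width two: we would freeze all qubits except the two in use.

### 3.2 Proposing and Refuting Results

Suppose that a conditional on a qubit $q$ produces a product $\chi\otimes\rho$, where $\chi$ is the value of the locus containing $q$. One nonzero branch already determines $\rho$. This leaves a small space of candidates for the whole result.

A wrong candidate is wrong in some branch, so a refutation only needs to enter that branch. At a sequence $e_1;e_2$, we simulate the smaller part, forwards if it is $e_1$ and backwards if it is $e_2$. We then continue the refutation in the larger part.

Two problems remain. The candidates form a continuum, and a wrong candidate may violate the width promise when we run it backwards. Thaw handles both by manipulating linear relations that need only contain the executions that respect the promise.

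## 4 Thaw Formalism

### 4.1 Case Programs

Thaw operates on *case programs*

$$p::=a\mid p_1;p_2\mid\mathtt{case}\ q\ (p_0,p_1).$$

An atom $a$ denotes an invertible linear map $U_a$. A sequence denotes a composition. A case denotes $|0\rangle\langle0|_q\otimes U_{p_0}+|1\rangle\langle1|_q\otimes U_{p_1}$, where the branches act on the qubits other than $q$. The program $p^{-1}$ reverses all sequences and inverts all atoms.

***Translation.*** A conditional becomes a complete tree of cases on the qubits of its guard. A leaf where the guard holds contains the translated body between two identity atoms. Any other leaf is an identity atom. For a guard $b_0\,@\,w$, the case on $w$ is innermost and is preceded by an atom that adds $b_0$ to $w$.

A query statement becomes a tree of cases on $x$. Its leaf for the value $s$ is the *query atom* that adds $f(s)$ to $y$, which one classical query determines. Other basic statements become atoms. We never build these trees, since a source position and a stack identify each subprogram.

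With declared loci, a tree of cases inherits the partitions before and after its source statement, restricted to the remaining qubits. The identity atoms ensure that all other changes of partition happen at atoms.

***Weights.*** Some atoms are *charged* and have weight 1, and the others have weight 0. We put $t(p_1;p_2)=t(p_1)+t(p_2)$. The weight of a case is an upper bound on the weights of its two branches, read from the source text. Charging only query atoms gives total weight $T$. Charging every atom gives total weight at most $4S$.

### 4.2 Good Pairs and Covers

Call a vector *narrow* if it is a product over loci of at most $k$ qubits. With declared loci, we require the partition attached to the point in question.

**Definition 2 (Good pairs and covers).** A pair $(\psi,\varphi)$ is *good* for $p$ if $\varphi=U_p\psi$, both vectors are narrow, and the following hold.

- If $p=p_1;p_2$ and $\chi=U_{p_1}\psi$, then $(\psi,\chi)$ is good for $p_1$ and $(\chi,\varphi)$ is good for $p_2$.
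- If $p=\mathtt{case}\ q\ (p_0,p_1)$, then $(\psi^b,\varphi^b)$ is good for $p_b$, for $b=0,1$.

A *cover* of $p$ on $(X,Y)$ is a linear subspace of $X\times Y$ containing every good pair in $X\times Y$. We omit $Y$ when it is the whole space. A cover is *functional* if it contains no pair $(0,y)$ with $y\ne0$.

The input and output of a program of width at most $k$ form a good pair for its translation. Indeed, every vector involved is a slice of a visible value, possibly with a guard qubit flipped. Also, $(\psi,\varphi)$ is good for $p$ exactly when $(\varphi,\psi)$ is good for $p^{-1}$.

We compose covers as relations, and write $\operatorname{ran}R$ for the space of second components. A functional cover on $X$ satisfies $\dim\operatorname{ran}R\le\dim X$.

Let $\mathcal B_q$ be the set of loci that could contain $q$ at the exit of a case on $q$. Then $|\mathcal B_q|\le\Lambda$, where

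$$\Lambda=1\text{ for declared loci},\qquad\Lambda=N^{k-1}\text{ otherwise}.$$

### 4.3 The Simulation Rules

***Running.*** The procedure $\mathsf{Run}(p,X)$ returns the zero space if $X=0$. Otherwise it applies one of three rules.

- **R-Atom.** Return $\{(\psi,U_a\psi):\psi\in X\}$.
- **R-Seq.** Let $R=\mathsf{Run}(p_1,X)$. Return $\mathsf{Run}(p_2,\operatorname{ran}R)\circ R$.
- **R-Case.** Put $X_0=X^0$ and $X_1=\{\psi^1:\psi\in X,\ \psi^0=0\}$, and let $Y_b=\operatorname{ran}\mathsf{Run}(p_b,X_b)$. The *candidate spaces* are $|1\rangle\otimes Y_1$ and, for each $B\in\mathcal B_q$,
$$Y_B=(\mathbb C^2)^{\otimes B}\otimes\operatorname{span}\{\langle c|\xi:\xi\in Y_0,\ c\in\{0,1\}^{B\setminus\{q\}}\}.$$
Then execute the following loop.

```
R := 0
for each candidate space C:
    Y := ran R + C;   R := X × Y
    while R contains some (0,y) with y ≠ 0:
        R := R ∩ Refute(p, X, Y, y)
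return R
```

***Refuting.*** The procedure $\mathsf{Refute}(p,X,Y,y)$ takes a nonzero $y\in Y$.

- **F-Atom.** Return $\mathsf{Run}(a,X)\cap(X\times Y)$.
- **F-Case.** Choose $b$ with $y^b\ne0$. Return the pairs $(\psi,\varphi)\in X\times Y$ such that $(\psi^b,\varphi^b)\in\mathsf{Refute}(p_b,X^b,Y^b,y^b)$.
- **F-Left**, for $p_1;p_2$ with $t(p_1)\le t(p_2)$. Let $R=\mathsf{Run}(p_1,X)$. Return $\mathsf{Refute}(p_2,\operatorname{ran}R,Y,y)\circ R$.
- **F-Right**, for $p_1;p_2$ with $t(p_1)>t(p_2)$. Let $R^-=\mathsf{Run}(p_2^{-1},Y)$ and $Z=\operatorname{ran}R^-$. Put
$$M=\{(\chi,\varphi)\in\mathsf{Run}(p_2,Z):(\varphi,\chi)\in R^-\}.$$
If $y\notin\operatorname{ran}M$, return $X\times\operatorname{ran}M$. Otherwise take $\chi$ with $(\chi,y)\in M$ and return $M\circ\mathsf{Refute}(p_1,X,Z,\chi)$.

### 4.4 Thaw Metatheory

**Lemma 3 (Soundness).** $\mathsf{Run}(p,X)$ returns a functional cover on $X$. $\mathsf{Refute}(p,X,Y,y)$ returns a cover on $(X,Y)$ that omits $(0,y)$. In R-Case, every space $Y$ has dimension at most $4^k\dim X$, and the loop calls $\mathsf{Refute}$ at most $(\Lambda+1)4^k\dim X$ times.

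*Proof.* We use induction on the size of $p$, treating $\mathsf{Refute}$ before $\mathsf{Run}$ at a case. The atom rules and R-Seq are immediate.

In F-Case, slices of good pairs are good, so the result is a cover. If it contained $(0,y)$, the recursive result would contain $(0,y^b)$.

In F-Left, the intermediate vector of a good pair lies in $\operatorname{ran}R$, so the result is a cover. Since $R$ is functional, the intermediate vector for $(0,y)$ would be zero, and the recursive call excludes this.

In F-Right, every good pair $(\chi',\varphi)$ of $p_2$ with $\varphi\in Y$ has $\chi'\in Z$ and belongs to $M$. Both possible results are therefore covers, and the first omits $(0,y)$. Both calls of $\mathsf{Run}$ return functional covers, so $M$ is a linear bijection between two subspaces. Hence $\chi$ is unique and nonzero. The second result could contain $(0,y)$ only if the recursive result contained $(0,\chi)$.

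For R-Case, let $(\psi,\varphi)$ be good with $\psi\in X$. We claim that $\varphi$ lies in a candidate space.

- If $\psi^0=0$, then $\varphi^0=0$ and $\psi^1\in X_1$. Hence $\varphi\in|1\rangle\otimes Y_1$.
- Otherwise $0\ne\varphi^0\in Y_0$, because $U_{p_0}$ is invertible. Write $\varphi=\chi\otimes\rho$, where $\chi$ lives on the locus $B$ containing $q$. Then $\varphi^0=\chi^0\otimes\rho$, so $\rho$ is a multiple of some $\langle c|\varphi^0$. Hence $\varphi\in Y_B$.

Each pass of the inner loop lowers the dimension of $\{y:(0,y)\in R\}$. The inner loop thus ends after at most $\dim Y$ passes, with $R$ functional. At that time, $R$ contains every good pair whose input lies in $X$ and whose output lies in a candidate space processed so far. By the claim, the final $R$ is a cover.

Each candidate space has dimension at most $2^{2k-1}\dim X$. Therefore $\dim Y\le(1+2^{2k-1})\dim X\le4^k\dim X$. ∎

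The *cost* of a call is the number of visits to charged atoms during it. A visit is one use of F-Atom, or one use of R-Atom outside F-Atom.

**Lemma 4 (Cost).** For $D\ge1$, let $c_j(D)=(5\Lambda ND)^j\,2^{kj(j+1)}$. If $t(p)<2^j$ and $\dim X\le D$, then $\mathsf{Run}(p,X)$ costs at most $t(p)\,c_j(D)$.

*Proof.* For $j=0$ there are no charged atoms. Assume the statement for $j$. Let $t(p)<2^{j+1}$, and put $c=c_j(4^kD)$.

First consider $\mathsf{Refute}$ on a subprogram $p'$, with spaces of dimension at most $4^kD$. We claim that it costs at most $2c\,t(p')$. No refutation rule increases the larger of the two dimensions. A case leads to one branch. A sequence makes at most two runs of its lighter part, whose weight is below $2^j$, and at most one refutation of its other part. The claim follows by induction on $p'$.

Next, let $p'$ act on $n'$ qubits and let $\dim X'\le D$. We claim that $\mathsf{Run}(p',X')$ costs at most

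$$t(p')\,\dim X'\,(1+4^{k+1}\Lambda c\,n').$$

The bound holds at atoms and adds up over sequences. At a case, the branches act on $n'-1$ qubits, and rank-nullity gives $\dim X'_0+\dim X'_1=\dim X'$. By Lemma 3, the refutations add at most

$$(\Lambda+1)4^k\dim X'\cdot2c\,t(p')\le t(p')\dim X'\cdot4^{k+1}\Lambda c.$$

This proves the second claim. Finally, $D(1+4^{k+1}\Lambda cN)\le5\Lambda ND\,4^kc=c_{j+1}(D)$. ∎

**Theorem 5 (Query simulation).** Let a program have $T\ge1$ query statements, and put $L=\lfloor\log T\rfloor+1$. For every $f$ on which the program has width at most $k$, Thaw computes its final state exactly with at most

$$T\,(5\Lambda N)^L\,2^{kL(L+1)}$$

classical queries. For $T\ge2$, this is $(NT)^{O(k\log T)}$.

*Proof.* Charge the query atoms, and call $\mathsf{Run}$ on the line spanned by the input $\psi$. The result is functional and contains the good pair $(\psi,U_p\psi)$, so it determines $U_p\psi$. Apply Lemma 4 with $j=L$ and $D=1$. ∎

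## 5 Implementing Thaw for Declared Loci

The subspaces above are small, but their vectors can be highly entangled. We now store them compactly.

***Representation.*** Order the declared loci at each point, and let cases inherit this order. A linear map $v$ from $\mathbb C^D$ to states is *stored with rank $r$* if

$$\langle c_1\cdots c_m|v(u)\rangle=u\,A_1(c_1)\cdots A_m(c_m).$$

Here $c_j$ ranges over the bitstrings of the $j$-th locus, and the inner dimensions are at most $r$. We store a subspace as the image of such a map, and a cover by its coordinates in two stored subspaces.

A *pivot set* for $v$ is a set of at most $D$ bitstrings on which no nonzero $v(u)$ vanishes identically. Gaussian elimination from right to left finds one: at each cut, keep suffixes whose column vectors span those of all suffixes. Pivots reduce equality tests and intersections to small linear systems. Sums of subspaces add ranks, while slices and subspaces do not increase them.

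**Lemma 6 (Refitting).** Suppose that we have a pivot set $Z$ for $v$, and can compute each amplitude of $v(u)$ as a linear form in $u$. For a given partition into loci of size at most $k$, we can compute a stored map $\hat v$ of rank at most $D^2$ such that $\hat v(u)=v(u)$ whenever $v(u)$ is a product over that partition. This takes $\mathrm{poly}(D,N,2^k)$ operations and amplitude evaluations.

*Proof.* Let $W_j$ be spanned by the slices $\langle z_1\cdots z_j|v(u)$, for $z\in Z$ and $u\in\mathbb C^D$. We view its elements as functions of the remaining suffix. Then $\dim W_j\le D^2$.

Let $I_m$ contain only the empty suffix. Given $I_j$, consider the evaluations at the suffixes $(c,s)$, where $c$ is a bitstring of locus $j$ and $s\in I_j$. Choose a subset $I_{j-1}$ whose evaluations form a basis of the span of these functionals on $W_{j-1}$. This yields matrices $A_j(c)$ with

$$g(c,\cdot)|_{I_j}=g|_{I_{j-1}}\,A_j(c)\qquad\text{for all }g\in W_{j-1}.$$

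Define $\langle c_1\cdots c_m|\hat v(u)\rangle=v(u)|_{I_0}A_1(c_1)\cdots A_m(c_m)$.

If $v(u)$ is a nonzero product, choose $z\in Z$ where its amplitude is nonzero. Every slice $\langle c_1\cdots c_j|v(u)$ is a multiple of $\langle z_1\cdots z_j|v(u)$, and so lies in $W_j$. Applying the displayed identity for $j=1,\dots,m$ gives $\hat v(u)=v(u)$. The case $v(u)=0$ is clear. ∎

***Atoms.*** Given a stored $v$, we need amplitudes and pivots for $U_av$ and $U_a^{-1}v$. Reversible operations permute amplitudes up to known phases, and they map pivots to pivots. Hadamard gates act locus by locus.

For an $n$-qubit QFT, row $y$ is proportional to the product $\bigotimes_j(\langle0|+\zeta^{2^jy}\langle1|)$, where $\zeta=e^{\pm2\pi i/2^n}$. Its amplitudes are therefore computed by contraction. Factor $j$ depends only on the lowest $n-j$ bits of $y$, and the two values of the highest of those bits give a basis of the qubit's dual space. We can thus choose the bits of $y$ from low to high while keeping the partial contraction nonzero. This finds a nonzero amplitude of a given nonzero vector. Restricting to the kernel of that amplitude and repeating gives a pivot set.

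**Theorem 7 (Time simulation).** Consider a program with $N,S\ge2$ and declared loci of size at most $k$. Suppose that its guards, its operations $\mu$ and their inverses can be evaluated in $\mathrm{poly}(N)$ time. Its final state can be computed in stored form with

$$N^{O(\log S)}\,2^{O(k\log^2S)}$$

operations, counting exact complex arithmetic, zero tests and classical queries at unit cost.

*Proof.* Charge every atom. Write each result of $\mathsf{Run}$ as $\{(v(u),v'(u)):u\}$ with $v$ injective, and replace $v'$ by its refitting to the exit partition. For R-Atom, the preceding paragraphs supply the required amplitudes and pivots. The new relation is functional. It is also a cover, because outputs of good pairs are narrow. Hence Lemmas 3 and 4 still apply.

Put $L=\lfloor\log4S\rfloor+1$. Dimensions grow only in R-Case, by a factor of at most $4^k$. Every run of a non-atomic program inside a refutation has at most half the weight of the refuted program. So all stored state spaces have dimension at most $D_*=4^{kL}$.

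Up to slices and subspaces, every space passed to a procedure is the input line, a refitted output, or a sum of the two candidate spaces. The space $Y_B$ is a sum of at most $4^k$ spaces $|c'\rangle\langle c|Y_0$. Thus these spaces have rank at most $(1+4^k)D_*^2$, and the local work of each call is $\mathrm{poly}(D_*,N,S)$.

Every call other than $\mathsf{Run}(\cdot,0)$ leads to an atom visit, and the recursion depth is $O(N+S)$. Each call makes at most two direct calls of $\mathsf{Run}$. The number of calls is therefore $O(N+S)$ times the cost. Lemma 4 with $\Lambda=1$ completes the proof. ∎

Appendix B derives a bound on bit operations for programs without QFTs or queries whose phases are eighth roots of unity.

## 6 Case Studies

We give two lower bounds. Both hold for randomized algorithms that succeed with probability at least $2/3$. By averaging, it suffices to study a deterministic algorithm on a random instance.

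### 6.1 Recursive Fourier Sampling: The Worst Case for Small Loci

The problem and its algorithm are due to Bernstein and Vazirani [3]. Classical bounds of this order are known [3, 11], and we include a proof for the instance that we use. The point here is that the algorithm has width two.

Let $n$ be a positive multiple of four, and let $g(s)=s_1s_2\oplus\cdots\oplus s_{n-1}s_n$. Take a tree of height $d\ge1$ in which each internal node $u$ has a child $ux$ for every $x\in\{0,1\}^n$. The root has a uniform bit $\beta$. Each internal node draws $s_u$ uniformly from $g^{-1}(\beta(u))$ and sets $\beta(ux)=s_u\cdot x \bmod 2$. The function $f$ gives the bits of the leaves. The task is to find the bit of the root.

**Theorem 8 (Width two).** A program with declared loci of size at most two, $\Theta(nd)$ qubits and $2^{d-1}$ query statements solves this task exactly. Classically, it needs at least $\min\{(n/4)^d,\ 2^{n/4}/(8d)\}$ queries.

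*Proof.* Use registers $x_1,\dots,x_d$ and a qubit $z$ in state $|-\rangle$. Define

```
P_d  :=  z ← z ⊕ f(x_1,…,x_d)
A_j  :=  x_j ← H;  hold(x_j){P_j};  x_j ← H
P_j  :=  A_(j+1);  apply the phase (−1)^g(x_(j+1));  A_(j+1)      for j < d
```

Suppose that $x_1,\dots,x_j$ hold a node $u$ and the later registers are zero. By downward induction, $P_j$ multiplies the state by $(-1)^{\beta(u)}$. The reason is that $A_{j+1}$ adds $s_u$ to any basis value of $x_{j+1}$. The main program runs $A_1$ and outputs $g(x_1)$, using $2^{d-1}$ queries.

Every visible value is a product of basis states, states $|\pm\rangle$, and states $|00\rangle\pm|11\rangle$ on a qubit and its copy. These pairs and the remaining single qubits are the declared loci.

For the lower bound, put $\varepsilon=2^{-n/4}$. Every Fourier coefficient of $(-1)^g$ has modulus $2^{-n/2}$. So its mean on an affine subspace of codimension below $n/4$ has modulus at most $\varepsilon$. The probabilities of such a subspace given $g=0$ and given $g=1$ then differ by a factor of at most

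$$\gamma=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\le e^{5\varepsilon}.$$

Fix a transcript with $Q<(n/4)^d$ queries. Call a leaf *open* if it was queried. Call an internal node open if at least $n/4$ of its children are open. The root is not open.

Let $\ell_u(b)$ be the probability of the recorded answers below $u$, given $\beta(u)=b$. Let $m_u$ count the internal nodes in the subtree of $u$ that have a queried descendant. We claim that if $u$ is not open, then $\ell_u(0)$ and $\ell_u(1)$ differ by a factor of at most $\gamma^{m_u}$.

This is clear if nothing in the subtree was queried. Otherwise,

$$\ell_u(b)=\mathbb E\Big[\prod_x\ell_{ux}(s\cdot x)\ \Big|\ g(s)=b\Big].$$

By induction, the factor for a child that is not open varies with $s$ by a ratio of at most $\gamma^{m_{ux}}$. The product over the open children is a nonnegative function of fewer than $n/4$ linear forms. Its two conditional means differ by a factor of at most $\gamma$. This proves the claim.

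At the root, $m_u\le Qd$, so every transcript has likelihood ratio at most $e^{5\varepsilon Qd}$. Success with probability $2/3$ requires a ratio of at least 2. Hence $Q\ge2^{n/4}/(8d)$. ∎

**Corollary 9 (Optimal cost).** Fix $T\ge1$ and $k\ge2$. The worst-case cost of simulating $N$-qubit programs with at most $T$ query statements and declared loci of size at most $k$ is $\Theta(N^{\lfloor\log T\rfloor+1})$ queries. This holds both for exact deterministic simulation and for bounded-error prediction of a deterministic output bit. Moreover, some polynomial-size programs of width two require $N^{\Omega(\log N)}$ queries.

*Proof.* Combine Theorem 5 with Theorem 8 for $d=\lfloor\log T\rfloor+1$. For the last statement, take $d=\lfloor\log n\rfloor$. ∎

### 6.2 Short Arrays: An Exponential Speedup

Qafny stores a locus as an array of basis-kets, so array length is another natural measure of size. We show that it gives no comparable guarantee.

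Fix $n\ge4$, and let $E$ be the set of even-weight strings of length $n$. Take the same tree as before, with height $n$. Each internal node $u$ *owns* $2n$ independent uniform *segments* $a_{u,j,b}\in E$, for $1\le j\le n$ and $b\in\{0,1\}$. The keys of its children are

$$\mathrm{key}(ux)=(a_{u,1,x_1},\dots,a_{u,n,x_n}).$$

The root's key consists of $n$ further independent segments. The task is to find its first bit.

For $a\in E$ and $z\in\{0,1\}^n$, put $\theta(a,z)=|a|/2+z\cdot a\bmod2$. The function $f$ has three parts, selected by a tag.

- $\mathrm{leaf}(u)=\mathrm{key}(u)$, for a leaf $u$.
- $\mathrm{up}(u,z,y)=\mathrm{key}(u)$ if $y_j=\theta(a_{u,j,0},z_j)\oplus\theta(a_{u,j,1},z_j)$ for all $j$. Here $u$ is internal and each $z_j$ is an $n$-bit string.
- $\mathrm{down}(u,r,x)=\mathrm{key}(ux)$ if $r=\mathrm{key}(u)$.

A query whose test fails returns zero.

**Theorem 10 (Four basis-kets).** A program with $O(n^3)$ qubits and statements solves this task exactly with $2n+1$ queries. Every nonzero visible value is, up to scale, a stabilizer state. It is a product over declared loci of at most $2n+2$ qubits, with at most four basis-kets per locus. Classically, the task needs at least $(4/3)^n/6$ queries.

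*Proof. The program.* Use $n$-qubit registers $x_1,\dots,x_n$ and $n^2$-qubit registers $r_0,\dots,r_n$. The program $K_h$ reads a node $u$ of height $h$ from $x_n,\dots,x_{h+1}$. Starting with $x_h,\dots,x_1$ and $r_h,\dots,r_0$ at zero, it writes $\mathrm{key}(u)$ to $r_h$ and restores everything else. Let $G=\mathtt H\cdot\mathrm{diag}(1,i)$, and define

```
K_0  :=  r_0 ← r_0 ⊕ leaf(u)
K_h  :=  x_h ← H;  hold(x_h){K_(h−1)};
         M_(n²);
         r_(h−1) ← r_(h−1) ⊕ down(u, r_h, x_h);  x_h ← H

M_0  :=  x_h ← H;  r_h ← r_h ⊕ up(u, r_(h−1), x_h);  x_h ← H
M_m  :=  r_(h−1)[m] ← G;  hold(r_(h−1)[m]){M_(m−1)};  r_(h−1)[m] ← G⁻¹
```

We omit normalizations. After the first line of $K_h$, the registers $x_h$ and $r_{h-1}$ hold

$$\bigotimes_{j=1}^n\big(|0\rangle|a_{u,j,0}\rangle+|1\rangle|a_{u,j,1}\rangle\big).$$

For $a\in E$, we have $\langle z|G^{\otimes n}|a\rangle=2^{-n/2}(-1)^{\theta(a,z)}$. So when $M_0$ begins, $r_{h-1}$ is a basis state $z$, and $x_h[j]$ is proportional to $|0\rangle+(-1)^{y_j}|1\rangle$ for exactly the $y$ that passes the test. For every stack, $M_0$ therefore writes $\mathrm{key}(u)$ and changes nothing else. The enclosing gates $G$ cancel. The last line of $K_h$ then clears $r_{h-1}$ and $x_h$. The main program is $K_n$.

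*The loci.* Group $x_h[j]$, the $j$-th segment of $r_{h-1}$, and their copies into one locus. All other qubits are singletons. For each value of $x_h[j]$, the rest of the locus is in a basis state, except for at most one qubit and its copy, to which $G$ has been applied. This gives at most four basis-kets. Each locus is in a basis state, or arises from $|0\rangle$ or $|0\rangle|a\rangle+|1\rangle|a'\rangle$ by Clifford gates and basis projections. It is therefore a stabilizer state.

*Guessing a test.* For fixed $z$ and uniform $a\in E$,

$$\big|\mathbb E(-1)^{\theta(a,z)}\big|=2^{1-n}\Big|\operatorname{Re}\prod_{l=1}^n\big(1+i(-1)^{z_l}\big)\Big|\le2^{1-n/2}\le\tfrac12 .$$

Hence each value of $\theta(a,z)$ has probability at most $3/4$.

Consider a modified game that tracks *revealed* segments. A down query at $u$ is *early* if some segment of $\mathrm{key}(u)$ is unrevealed. An up query at $u$ is early if, for every $j$, at least one of $a_{u,j,0}$ and $a_{u,j,1}$ is unrevealed. Early queries return zero and reveal nothing. Other queries are answered correctly and reveal the following, whether or not their tests pass.

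- A leaf query reveals $\mathrm{key}(u)$.
- An up query reveals $\mathrm{key}(u)$ and all segments owned by $u$.
- A down query reveals all segments owned by $u$.

Answers depend only on revealed segments. Given the history, the others remain independent and uniform. An early query would thus have passed its test with probability at most $\max\{2^{1-n},(3/4)^n\}=(3/4)^n$. Over $Q$ queries, the two games differ with probability at most $Q(3/4)^n$.

*Counting leaves.* Call a leaf query, or a non-early up query, at $u$ *fresh* if $\mathrm{key}(u)$ was not fully revealed before it. We claim that a fresh query at height $h$ requires $2^h$ queried leaves in the subtree of $u$. This is clear for $h=0$.

For $h>0$, no non-early up or down query has yet occurred at $u$, since otherwise its key would be revealed. Segments owned by $u$ have therefore been revealed only by fresh queries at its children. As the present query is not early, both $a_{u,j,0}$ and $a_{u,j,1}$ are revealed for some $j$. A child's key contains only one of these segments. So two different children have had fresh queries, and the claim follows by induction.

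With $Q<2^n$ queries, the root's key stays unrevealed in the modified game, and its first bit is uniform. The real success probability is then at most $1/2+Q(3/4)^n$. Reaching $2/3$ requires $Q\ge(4/3)^n/6$. ∎

If the loci are listed consecutively, every visible value above has Schmidt rank at most four across each cut. Since the width is $O(n)$, the theorem also rules out a general query bound of $2^{o(k)}$ times a quasi-polynomial in $N$ and $T$.

## 7 Related Work

***Simulation from Limited Entanglement.*** The closest simulation result is due to Jozsa and Linden [12], who assume that the global state has bounded blocks after every gate. Our hypothesis is weaker, and Corollary 9 determines the price of weakening it. Theorem 10 shows that the criteria of Gottesman [7] and Vidal [17] admit no such extension in the query model. Static analyses such as Perdrix's [15] infer partitions of the global state. Our case programs use the standard quantum case construct; see, for example, [8].

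***Recursive Speedups.*** Aaronson [1] showed that recursive Fourier sampling gives at most a quasi-polynomial speedup, whichever Boolean function is used at the nodes. Hindlycke, Johansson and Larsson [10] explain its need for uncomputation in phase-space terms. Those results concern one family of problems. Theorem 5 restricts the program instead and applies to every problem.

Oracles that release information only in return for a secret appear in the recursive constructions of [3] and of Hallgren and Harrow [9]. Section 6.2 combines that idea with Mermin's parity test [14]. Tests on superpositions of two basis states are also central to Brakerski et al. [4].

***Classical Techniques.*** Following a disagreement to a single step is the idea behind refereed games [6]. Charging recursive work to lighter subtrees is heavy-path decomposition [16]. Lemma 6 adapts the prefix-suffix tables used to learn multiplicity automata [2], and our treatment of the QFT uses its semiclassical structure, as in [5]. To our knowledge, neither the width condition nor the use of linear covers to simulate it has been studied before.

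## 8 Conclusion and Future Work

Qafny's local view hides some quantum power, and the amount depends on the size of the visible loci. Bounded loci allow at most a quasi-polynomial query speedup, with recursive Fourier sampling as the extremal example for declared loci. Bounded array length allows an exponential one.

Three questions remain open. Our proofs require exact products, and we do not know what happens when visible values are only close to products. Our time bound requires declared loci, although the query bound does not. Finally, our upper and lower bounds do not match in their joint dependence on $k$ and $T$.

## A Programs of Width One

**Proposition 11.** The final state of a program of width one can be computed with at most $(N+1)T$ queries.

*Proof.* A nonzero product of one-qubit vectors is determined by one nonzero amplitude and the amplitudes at the neighbouring bitstrings. A query statement permutes basis states and is its own inverse. Given its input, one query locates a nonzero output amplitude, and at most $N$ more give the neighbouring ones.

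The input of a conditional has the form $\chi\otimes\rho$, with $\chi$ on the guard's qubits. The body does not mention those qubits, and it receives a multiple of $\rho$ for every stack. If all these multiples vanish, we skip the body. Otherwise, one recursive simulation on $\rho$ determines its action for all stacks. Each query statement is thus processed at most once. ∎

## B Bit Complexity

**Corollary 12.** Consider a polynomial-time uniform family of programs with declared loci of polylogarithmic size and no QFT or query statements. Suppose that guards, operations $\mu$ and their inverses are computable in polynomial time, and that all phases are eighth roots of unity. If measuring one output qubit decides a language with bounded error, then that language is decidable in deterministic quasi-polynomial time.

*Proof.* Let $\omega=e^{i\pi/4}$, and let $m$ be the number of one-qubit Hadamard gates in the program. Each final amplitude has the form $2^{-m}\sum_{j=0}^3a_j\omega^j$ with integers $a_j$. Its Galois conjugates are also amplitudes of unitary programs, so taking traces gives $|a_j|\le2^m$.

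For a prime $P\equiv1\pmod8$, there are four ring homomorphisms $\mathbb Z[\frac12,\omega]\to\mathbb F_P$. Each keeps the atoms invertible. Each also preserves products over a partition, since these are characterized by the vanishing of $2\times2$ minors. Sections 4 and 5 use only invertibility and linear algebra, so Thaw computes the image of the final state over $\mathbb F_P$.

The four images determine every $a_j$ modulo $P$. The first $m+2$ such primes are polynomially bounded, and Chinese remaindering recovers any chosen amplitude exactly.

A pivot over one of these fields identifies a nonzero complex amplitude. Varying that bitstring on the locus of the output qubit gives the value of that locus up to scale. This determines the acceptance probability, which we compare with $1/2$. ∎
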